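# The Cost of Equivariance for Point-wise Spherical Non-linearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks often apply an activation to a spherical signal by sampling it on a grid. Sampling breaks equivariance, and it has been unclear how many points a given accuracy requires. We answer this question for Gaussian signals, for every activation and every degree $L$, up to absolute constant factors in the grid size and the error. Gauss–Legendre grids are optimal for all activations at once. Error $\varepsilon$ takes $\Theta(L^2\varepsilon^{-4/5})$ points for ReLU, $\Theta(L^2\log^3(1/\varepsilon))$ for SiLU and $\Theta(L^2\log^2(1/\varepsilon))$ for GELU. No network with one hidden layer approximates these operations with asymptotically fewer units, whatever its weights and activations. We then bypass the barrier with an adaptive algorithm. It evaluates the same operations on every signal with two spherical transforms and $L^2\operatorname{polylog}(L/\varepsilon)$ further work.

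## 1 Introduction

A rotation-equivariant network alternates linear maps with non-linearities. Passaro and Zitnick (2023) lowered the cost of the linear part to $O(L^3)$ by aligning features with the edges of the graph. For the non-linear part, their eSCN model reads a feature as a function on the sphere, applies an activation at each point, and projects the result back to degree $L$.

This operation is equivariant, but its implementation on a grid is not. Passaro and Zitnick measure a $1.5\%$ error with SiLU and observe that ReLU may need finer grids. They name the cost of reaching numerical precision as a limitation of their model. Three questions arise:

- How fast can the error decrease with the number of points?
- Could a better grid, or a learned replacement for the grid, decrease it faster?
- Is high precision inherently expensive?

We answer the first two with matching upper and lower bounds in terms of the Hermite coefficients of the activation (Theorem 3.1). The main observation is that the layer splits into orthogonal pieces, each a tensor whose singular values come from a random walk on harmonic degrees. A layer with $N$ units can reproduce at most $N$ singular values of each piece. A standard grid does essentially this well on all pieces simultaneously.

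The answer to the third question is no. Once the sample points may depend on the signal, the cost becomes polylogarithmic in $1/\varepsilon$, even for ReLU (Theorem 5.1).

## 2 Related work

We work on $S^d$ for $d\in\{1,2\}$, with uniform probability measure $dp$. The sphere describes node features. The circle describes $SO(2)$ features, such as one latitude in an edge frame.

Let $m_l$ be the number of harmonics of degree $l$. Fix $L\ge1$ and put $n=\sum_{l\le L}m_l$, which is $2L+1$ or $(L+1)^2$. Let $Y(p)\in\mathbb R^n$ list orthonormal real harmonics of degree at most $L$. Then $Y(Rp)=D(R)Y(p)$ for an orthogonal matrix $D(R)$. A feature $x\in\mathbb R^n$ defines the signal $F_x(p)=x\cdot Y(p)$.

A *grid* is a measure $\mu=\sum_{i\le N}w_i\delta_{p_i}$ whose real weights sum to 1. The exact and sampled activations are
$$A(x)=\int\sigma(F_x(p))\,Y(p)\,dp,\qquad A_\mu(x)=\sum_{i\le N}w_i\,\sigma(F_x(p_i))\,Y(p_i).$$

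Unless stated otherwise, $x\sim\mathcal N(0,I/n)$. Thus $\mathbb E\|x\|^2=1$ and each $F_x(p)$ is standard normal. The average of $D(R)^{-1}A_\mu(D(R)x)$ over a uniform rotation $R$ is $A(x)$, so
$$\mathbb E_{x,R}\,\|A_\mu(x)-D(R)^{-1}A_\mu(D(R)x)\|^2=2\,\mathbb E_x\|A_\mu(x)-A(x)\|^2. \tag{1}$$
The left side is a mean-square version of the equivariance error measured for eSCN. It therefore suffices to study the distance to $A$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Point-wise non-linearities

Sampling errors have been measured by Cohen et al. (2018), Cobb et al. (2021) and Mulder et al. (2026), among others. On the circle, de Haan et al. (2021) prove an upper bound of order $1/N$ for Lipschitz activations at a fixed band limit. Polynomial activations become exact on a fine enough grid (Franzen and Wand, 2021). Recent potentials similarly combine products with exact quadrature (Li et al., 2026). We know of no earlier matching bounds for non-polynomial activations that are uniform in $L$.

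### 2.2 Quadrature and shallow networks

The closest mathematical result concerns linear signals. Approximating the ball in $\mathbb R^3$ by a sum of segments amounts to sampling $\int|u\cdot p|\,dp$. Accuracy $\varepsilon$ needs $c\,\varepsilon^{-4/5}$ segments (Bourgain, Lindenstrauss and Milman, 1989). Bourgain and Lindenstrauss (1988) matched this up to a logarithm, which Siegel (2023) removed. Our ReLU exponent is the same, and Proposition 4.2 uses the stratified sampling of Bourgain and Lindenstrauss.

Passing from shallow networks to kernels and tensors by Hermite expansion is standard (Daniely et al., 2016; Mondelli and Montanari, 2019). Our treatment of signed weights is related to the trace argument of Vybíral (2020). The algorithm combines Taylor expansion with FFTs (Anderson and Dahleh, 1996) and splitting at discriminants, as in quadrature on implicitly defined domains (Saye, 2022).

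## 3 Optimal sampling of an activation

We compare grids with a much larger class. A *shallow network with $N$ units* is a map
$$B(x)=Wx+b+\sum_{i\le N}\varphi_i(u_i\cdot x)\,v_i .$$
The vectors $u_i,v_i\in\mathbb R^n$ are arbitrary, and so are the functions $\varphi_i$, provided $\mathbb E\,\varphi_i(u_i\cdot x)^2<\infty$. This includes learned grids, learned activations, averages over rotated grids, and any linear filtering before or after the activation.

Let $E_{\rm grid}(N)$ and $E_{\rm net}(N)$ be the infima of $(\mathbb E\|B(x)-A(x)\|^2)^{1/2}$ over sampled activations $B=A_\mu$ with at most $N$ points and over shallow networks with $N$ units, respectively.

Expand $\sigma=\sum_j a_jh_j$ in the Hermite polynomials orthonormal for the standard Gaussian. Define
$$\Phi(\kappa)=\kappa^{-d}\sum_{j\ge\kappa}a_j^2\,e^{-\kappa^2/j},\qquad 
\Psi(\kappa)=\sum_{j\ge\kappa}a_j^2\,j^{-d/2}\,e^{-\kappa^2/j}.$$

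**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $d\in\{1,2\}$, let $L\ge1$, and let $\sigma$ be square-integrable for the Gaussian measure. If the oversampling factor $\kappa=(N/n)^{1/d}$ is at least $C$, then*
$$c\,\Phi(C\kappa)\le E_{\rm grid}(N)^2\le C\,\Phi(c\kappa),\qquad
c\,\Psi(C\kappa)\le E_{\rm net}(N)^2\le C\,\Psi(c\kappa).$$
*The first upper bound is attained by equally spaced points on $S^1$ and by a Gauss–Legendre product grid on $S^2$. The second is attained by the same grids with $\sigma$ replaced by $\sum_{j\le\kappa^2}a_jh_j$.*

In particular, some grid is exactly equivariant if and only if $\sigma$ is a polynomial almost everywhere. The rest of this section proves the theorem.

### 3.1 From activations to tensors

Put $\xi=\sqrt n\,x$ and $e_p=Y(p)/\sqrt n$. Then $\xi$ is standard Gaussian and $F_x(p)=\xi\cdot e_p$. By the addition theorem,
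$$e_p\cdot e_q=\rho(p\cdot q),\qquad \rho=\rho_L=\frac1n\sum_{l\le L}m_lP_l .$$
Here $P_l$ is the Legendre polynomial for $d=2$, and $P_l(\cos\theta)=\cos l\theta$ for $d=1$. Define
$$T_k=\int e_p^{\otimes k}\,dp,\qquad T_k^\mu=\int e_p^{\otimes k}\,d\mu(p).$$

For unit vectors $u,u'$ we have $\mathbb E\,h_j(\xi\cdot u)h_{j'}(\xi\cdot u')=\delta_{jj'}(u\cdot u')^j$. Hence different Hermite degrees are orthogonal, and $h_j(\xi\cdot u)\,v\mapsto u^{\otimes j}\otimes v$ is an isometry. With Euclidean norms on tensors, this gives
$$\mathbb E\|A_\mu-A\|^2=\sum_j a_j^2\,n\,\|T^\mu_{j+1}-T_{j+1}\|^2, \tag{2}$$
$$\mathbb E\|B-A\|^2\ge\sum_{j\ge2}\|S_j-a_j\sqrt n\,T_{j+1}\|^2, \tag{3}$$
where each $S_j$ is a sum of $N$ product tensors.

Write $\rho^k=\sum_l m_l\lambda_k(l)P_l$. Then $\lambda_k(l)$ is the eigenvalue of the kernel $\rho(p\cdot q)^k$ on harmonics of degree $l$. The numbers $m_l\lambda_k(l)$ are non-negative and sum to 1. They describe a $k$-step random walk on degrees, which obeys Gaussian bounds uniformly in $L$. The proof is in Appendix A.1.

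**Proposition 3.2.** *For $0\le\theta\le\pi$,*
$$\rho(\cos\theta)\ge1-\tfrac12L^2\theta^2,\qquad |\rho(\cos\theta)|\le(1+cL^2\theta^2)^{-1/4}. \tag{4}$$
*For $k\ge C$,*
$$\lambda_k(l)\le C(\sqrt kL)^{-d}\,e^{-cl^2/(kL^2)}\quad\text{for all }l, \tag{5}$$
$$\lambda_k(l)\ge c(\sqrt kL)^{-d}\,e^{-Cl^2/(kL^2)}\quad\text{for }l\le ckL. \tag{6}$$

### 3.2 Lower bounds

Let $k\ge C\kappa$. View $T_k$ as a matrix by grouping its factors into sets of sizes $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. This matrix is $U_aU_b^*$, where $U_af=\int f(p)\,e_p^{\otimes a}\,dp$. The operator $U_a^*U_a$ has kernel $\rho^a$, so $U_a^*U_a$ and $U_b^*U_b$ are both diagonal in the harmonics. The singular values of $T_k$ are therefore
$$\sqrt{\lambda_a(l)\lambda_b(l)},\quad\text{with multiplicity }m_l.$$

At least $N+(\sqrt kL)^d$ harmonics have degree at most $\lceil3L(\kappa+\sqrt k)\rceil$. Since $k\ge C\kappa$, the bound (6) applies to $\lambda_a$ and $\lambda_b$ at all these degrees. Each corresponding singular value is at least $c(\sqrt kL)^{-d}e^{-C\kappa^2/k}$.

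A sum $S$ of $N$ product tensors has matrix rank at most $N$. The Eckart–Young theorem and $n\asymp L^d$ give
$$n\,\|S-T_k\|^2\ge c\,k^{-d/2}e^{-C\kappa^2/k}. \tag{7}$$
Substituting (7) into (3) proves the lower bound for networks.

For grids we claim that
$$n\,\|T_k^\mu-T_k\|^2\ge c\,\kappa^{-d}e^{-C\kappa^2/k}. \tag{8}$$
Fix a large constant $C_1$. For $k\le C_1\kappa^2$, the claim follows from (7).

For larger $k$, the singular values above sum to at least a constant $c$ independent of $C_1$. The matrix $T_k$ is the average of the rotated copies of $T_k^\mu$, which all have the same nuclear norm. So $T_k^\mu$ has nuclear norm at least $c$. Its rank is at most $N$, and hence $\|T_k^\mu\|\ge c/\sqrt N$. On the other hand, (5) gives
$$\|T_k\|^2=\lambda_k(0)\le C\,C_1^{-d/2}/N .$$
For large $C_1$, the triangle inequality proves (8). Substituting it into (2) gives the lower bound for grids.

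### 3.3 Upper bounds

Put $t=\lfloor N^{1/d}\rfloor-1$, so that $t\ge\kappa L$. On $S^1$, take $t+1$ equally spaced points. On $S^2$, take $t+1$ longitudes and $\lfloor t/2\rfloor+1$ Gauss–Legendre latitudes. The resulting grid $\mu$ has positive weights and is exact up to degree $t$. We use no other property of it.

Let $\|\mu_l\|^2$ be the sum of $(\int Y_i\,d\mu)^2$ over the harmonics $Y_i$ of degree $l$. Then
$$\|T_k^\mu-T_k\|^2=\sum_{l>t}\lambda_k(l)\,\|\mu_l\|^2. \tag{9}$$
This vanishes for $k\le\kappa$, because $\rho^k$ has degree $kL$.

The polynomial $\rho_{\lfloor t/2\rfloor}(p\cdot q)^2$ in $q$ has integral at most $Ct^{-d}$. By (4), it exceeds $1/2$ within distance $1/t$ of $p$. Thus every cap of radius $1/t$ has $\mu$-mass at most $Ct^{-d}$. Covering annuli by such caps gives
$$\int\bigl(1+ct^2\operatorname{dist}(p,q)^2\bigr)^{-2}d\mu(q)\le Ct^{-d}.$$

Let $\Lambda\ge t$ be an integer. Apply (6) and then (4), with band limit $\Lambda$ and a fixed large exponent $k_1\ge8$:
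$$\sum_{l\le\Lambda}\|\mu_l\|^2\le C\Lambda^d\iint\rho_\Lambda(p\cdot q)^{k_1}\,d\mu\,d\mu\le C(\Lambda/t)^d .$$

Split (9) into the ranges $2^rt<l\le2^{r+1}t$ and put $u_r=4^rt^2/(kL^2)$. For $k>\kappa$, the bound (5) gives
$$n\,\|T_k^\mu-T_k\|^2\le C(L/t)^d\sum_{r\ge0}u_r^{d/2}e^{-cu_r}\le C\kappa^{-d}e^{-c\kappa^2/k}. \tag{10}$$
Together with (2), this proves the upper bound for grids.

Now truncate $\sigma$ at Hermite degree $\kappa^2$. The retained terms obey (10), and for them $\kappa^{-d}\le j^{-d/2}$. Each removed term contributes $a_j^2\,n\,\lambda_{j+1}(0)\le Ca_j^2j^{-d/2}$, and for it $e^{-\kappa^2/j}\ge1/e$. This proves the upper bound for networks. ∎

**Several channels.** The bounds for grids also hold for a point-wise network $\sigma:\mathbb R^K\to\mathbb R^{K'}$ applied to independent Gaussian channels. This is the form of the eSCN aggregation block. Let $a_j^2$ be the squared norm of the part of $\sigma$ of total Hermite degree $j$. Equation (2) is then unchanged, so the constants do not depend on $K$ or $K'$.

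## 4 Common activations

The amplitude of the signal matters, so we introduce a gain $\beta\ge1$ and write $\sigma_\beta(u)=\sigma(\beta u)/\beta$. Both SiLU and GELU tend to ReLU as $\beta\to\infty$. Appendix A.2 evaluates the sums in Theorem 3.1.

**Corollary 4.1.** *Let $E$ be either $E_{\rm grid}(N)$ or $E_{\rm net}(N)$, and let $\kappa\ge C$. For ReLU, $E^2\asymp\kappa^{-(d+3)}$. For SiLU and GELU with gain $\beta\ge1$,*
$$c\,\kappa^{-(d+3)}e^{-C(\kappa/\beta)^\gamma}\le E^2\le C\,\kappa^{-(d+3)}e^{-c(\kappa/\beta)^\gamma},$$
*where $\gamma=2/3$ for SiLU and $\gamma=1$ for GELU.*

At unit gain, the number of points or units needed for a small error $\varepsilon$ is therefore:

| Activation | Circle | Sphere |
|---|---|---|
| ReLU | $\Theta(L\,\varepsilon^{-1/2})$ | $\Theta(L^2\varepsilon^{-4/5})$ |
| SiLU | $\Theta(L\log^{3/2}(1/\varepsilon))$ | $\Theta(L^2\log^3(1/\varepsilon))$ |
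| GELU | $\Theta(L\log(1/\varepsilon))$ | $\Theta(L^2\log^2(1/\varepsilon))$ |

Smoothness helps only when the oversampling factor exceeds the gain. For $\kappa\le\beta$, SiLU and GELU have the same error as ReLU up to constants.

The ReLU exponent is not an artifact of Gaussian signals. It is also the optimal rate of random grids on worst-case signals, as we prove in Appendix A.3.

**Proposition 4.2.** *Let $d=2$, let $\sigma$ be ReLU and let $\kappa\ge C$. There is a random grid with at most $N$ points such that*
$$\mathbb E_\mu\|A_\mu(x)-A(x)\|^2\le C\kappa^{-5}\|x\|^2\quad\text{for every }x .$$
*For every random grid with at most $N$ points, some $x\ne0$ has expected squared error at least $c\kappa^{-5}\|x\|^2$.*

## 5 Efficient equivariant activation

The lower bounds concern sample points chosen before the signal is seen. Adapting the points to the level curves of the signal removes both the power of $1/\varepsilon$ and the dependence on the gain.

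**Theorem 5.1.** *Let $d=2$, and let $\sigma$ be ReLU, or SiLU or GELU with any gain $\beta\ge1$. For every $x$ with $\|x\|\le1$ and every $\varepsilon\in(0,1/2)$, one can compute $A(x)$ to within $\varepsilon$ using:*

- *one spherical harmonic synthesis on an equiangular grid of $O(L^2)$ points and one application of its transpose, each to $O(\log(L/\varepsilon))$ bits;*
- *$O(L^2\log^C(L/\varepsilon))$ further bit operations, uniformly in $\beta$.*

The output has equivariance error at most $2\varepsilon$ for every such $x$ and every rotation. Larger inputs reduce to this case with relative error $\varepsilon$, because $\sigma_\beta(au)=a\,\sigma_{a\beta}(u)$.

The transforms take $O(L^3)$ arithmetic operations by separation of variables, the same order as an eSCN convolution. In exact arithmetic they take $O(L^2\log^2L)$ (Driscoll and Healy, 1994).

We use one subroutine, whose proof is in Appendix A.4.

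**Proposition 5.2.** *Let $P,Q\in\mathbb Q[y,z]$ have degree and coefficient bit size at most $q$. Suppose the leading coefficient of $P$ in $y$ is a non-zero constant. Then $\iint_{[-1,1]^2}Q\,\mathbf 1[P>0]\,dy\,dz$ can be computed to within $2^{-q}$ in $q^{O(1)}$ bit operations.*

*Proof of Theorem 5.1.* Take a dyadic tolerance $\eta\asymp\varepsilon/(2L)^C$. Each linear map below amplifies errors by at most a polynomial in $L$, so errors $O(\eta)$ in the individual steps suffice.

**Fourier coefficients.** In polar coordinates, $F_x$ is a trigonometric polynomial in $(\theta,\phi)$ with frequencies at most $L$. Let $\mathcal F x$ be its coefficient vector, obtained by one synthesis and one FFT. Pairing $A(x)$ with an arbitrary feature shows that $A(x)=\mathcal F^{\mathsf T}J$, where
$$J_{ab}=\frac1{4\pi}\int_0^\pi\!\!\int_0^{2\pi}\sigma(F_x)\,e^{i(a\theta+b\phi)}\sin\theta\,d\phi\,d\theta .$$
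After expanding $\sin\theta$, it suffices to compute these integrals without that factor, for $|a|,|b|\le L+1$.

**Local polynomials.** Tile $[0,\pi]\times[0,2\pi]$ with $O(L^2)$ equal squares of side $h\le1/(L+1)$, where $\pi/h$ is a power of two. Give each square coordinates $(y,z)\in[-1,1]^2$. On the square with center $(\theta_0,\phi_0)$,
$$e^{i(a\theta+b\phi)}=e^{i(a\theta_0+b\phi_0)}\,e^{i(ay+bz)h/2}.$$
The last factor is within $\eta$ of its Taylor polynomial of degree $r=O(\log(1/\eta))$.

For each monomial $y^sz^{s'}$, one FFT gives the corresponding Taylor coefficient of $F_x$ on all squares. Conversely, one FFT per monomial turns the local moments $\iint\sigma(F_x)\,y^sz^{s'}dy\,dz$ into the required integrals. In total there are $O(r^2)$ FFTs of size $O(L^2)$.

On each square, round the Taylor polynomial of $F_x$ and add $\eta y^{r+1}$. Call the result $P$. The Lipschitz constant of $\sigma$ is bounded independently of $\beta$, so we may replace $F_x$ by $P$ in the moments.

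**Piecewise polynomial activation.** We approximate $\sigma$ within $O(\eta)$ on all of $\mathbb R$. If $\sigma$ is ReLU or $\beta\ge1/\eta$, use ReLU.

Otherwise use ReLU outside an interval of length $O(\log(1/\eta)/\beta)$ about 0. Cut that interval into dyadic pieces of length between $1/(2\beta)$ and $1/\beta$. On the strip $|\operatorname{Im}u|\le2/\beta$, the activation is holomorphic and bounded by $C(1+|u|)$. A Taylor polynomial of degree $O(\log(1/\eta))$ therefore suffices on each piece.

The approximation has the form $\sum_bQ_b(u)\,\mathbf 1[u>b]$. Its number of terms, degrees and bit sizes are polylogarithmic in $1/\eta$.

**Local moments.** Each moment is now a short sum of integrals
$$\iint Q_b(P)\,y^sz^{s'}\,\mathbf 1[P-b>0]\,dy\,dz .$$
Proposition 5.2 evaluates each of them in polylogarithmic time. Summing the cost over the squares proves the theorem. ∎

## 6 Discussion

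Searching for better fixed grids, or learning them, can gain only constant factors in the bounds of Theorem 3.1. Larger gains come from changing the activation, controlling the amplitude, working on a circle, or adapting the samples to the signal.

The results have limits. Theorem 3.1 is a mean-square statement for Gaussian features with equal variance in every mode. The rates for SiLU and GELU may differ under other distributions. The circle case models one latitude, and we do not give sharp bounds for a full edge frame with separate limits on degree and order. The lower bounds concern one layer, so they do not prevent a deep network from compensating for its own sampling errors. Finally, the constants and logarithmic exponents are not optimized, and the algorithm has not been implemented.

## Appendix: Table of contents

- A.1 Proof of Proposition 3.2
- A.2 Proof of Corollary 4.1
- A.3 Proof of Proposition 4.2
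- A.4 Proof of Proposition 5.2

## A Proofs

### A.1 Proof of Proposition 3.2

We follow the usual route to Gaussian estimates for random walks (see Hebisch and Saloff-Coste, 1993), keeping all constants independent of $L$. Put $\alpha_r=4^{-r}\binom{2r}{r}$. This sequence decreases, and $\alpha_r\asymp(r+1)^{-1/2}$.

**Pointwise bounds.** The Legendre polynomials satisfy
$$P_l(\cos\theta)=\sum_{r=0}^l\alpha_r\alpha_{l-r}\cos((l-2r)\theta).$$
The weights sum to 1 and each is at least $c/(l+1)$. So in both dimensions, $P_l(\cos\theta)$ is an average of terms $\cos m\theta$ with $|m|\le l$, and those with $|m|\ge l/2$ have total weight at least $c$. For $s\ge0$ it follows that
$$P_l(\cos\theta)\ge1-\tfrac12l^2\theta^2,\qquad c\,e^{ls/2}\le P_l(\cosh s)\le e^{l^2s^2/2}. \tag{11}$$
This gives the first part of (4).

The second part of (4) follows from the two bounds
$$|\rho|\le1-c\min(1,L^2\theta^2),\qquad |\rho|\le C(L\theta)^{-1/2}.$$
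For $d=1$ they are standard properties of $\rho=\sin(n\theta/2)/(n\sin(\theta/2))$.

For $d=2$ and $\theta\le\pi/2$, they follow by averaging the inequality of Martin (1963),
$$|P_l(\cos\theta)|\le(1+l(l+1)\sin^2\theta)^{-1/4}.$$
For $\theta\ge\pi/2$, the Christoffel–Darboux formula
$$\rho(u)=\frac{P_L(u)-P_{L+1}(u)}{(L+1)(1-u)}$$
gives $|\rho|\le2/(L+1)$. This suffices for $L\ge2$. For $L=1$ we have $|\rho(u)|=|1+3u|/4\le1/2$ on $[-1,0]$.

**Degrees up to $\sqrt kL$.** Let $k\ge8$ and put $u=\sqrt kL\theta$. By (4),
$$|\rho|^k\le(1+cu^2/k)^{-k/4}\le(1+cu^2/8)^{-2}.$$
The last function is integrable against $u^{d-1}du$. Hence
$$\int_{u\ge H}|\rho|^k\,dp\le\eta(H)\,(\sqrt kL)^{-d},$$
where $\eta$ is bounded, independent of $k$ and $L$, and tends to 0 as $H\to\infty$. Since $\lambda_k(l)=\int\rho^kP_l\,dp$, taking $H=0$ gives
$$\max_l\lambda_k(l)\le C(\sqrt kL)^{-d}. \tag{12}$$

Now let $H\ge3$, $k\ge H^2$ and $l\le\sqrt kL/H$. By (4) and (11), both $\rho$ and $P_l$ are at least $1/2$ on $u\le H$. Also $\rho^k\ge1/2$ on $u\le1$. Thus $\lambda_k(l)\ge(c-\eta(H))(\sqrt kL)^{-d}$. Fixing $H$ large, we obtain
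$$\lambda_k(l)\ge c(\sqrt kL)^{-d}\qquad\text{for }k\ge H^2,\ l\le\sqrt kL/H. \tag{13}$$

**Products.** Write $g=\sum_l m_l\hat g(l)P_l$ and $G(i,j,l)=\int P_iP_jP_l\,dp$. Then
$$\widehat{gh}(l)=\sum_{i,j}m_im_j\,\hat g(i)\,\hat h(j)\,G(i,j,l). \tag{14}$$
We have $G\ge0$ and $\sum_jm_jG(i,j,l)=1$, and $G$ vanishes unless $i,j,l$ satisfy the triangle inequalities. If $\hat g,\hat h\ge0$, it follows that $\widehat{gh}(l)\le g(1)\max\hat h$.

**Proof of (5).** By (11),
$$c\,e^{ts/2}\sum_{l\ge t}m_l\lambda_k(l)\le\rho(\cosh s)^k\le e^{kL^2s^2/2}.$$
Taking $s=t/(2kL^2)$ bounds the sum by $Ce^{-t^2/(8kL^2)}$.

Write $\rho^{\lfloor k/2\rfloor}=g_0+g_1$ and $\rho^{\lceil k/2\rceil}=h_0+h_1$, where $g_0$ and $h_0$ contain the degrees below $l/2$. The product $g_0h_0$ has no component of degree $l$. Therefore
$$\lambda_k(l)\le g_1(1)\max\lambda_{\lceil k/2\rceil}+h_1(1)\max\lambda_{\lfloor k/2\rfloor}.$$
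The tail bound and (12) give (5).

**Proof of (6).** We first show that
$$\sum_{j\le l-i/2}m_jG(i,j,l)\ge c\qquad\text{for }1\le i<l. \tag{15}$$
For $d=1$, the term $j=l-i$ equals $1/2$.

For $d=2$, take $j=l-i+2u$ with integer $0\le u\le i/4$, and put $s=l+u$. The formula of Adams (1878) gives
$$G(i,j,l)=\frac{\alpha_{s-i}\,\alpha_{s-j}\,\alpha_{s-l}}{(2s+1)\,\alpha_s}\ge\frac{\alpha_{i-u}\,\alpha_u}{2s+1}\ge\frac c{il}.$$
The numbers $m_j=2j+1$ for these $j$ sum to at least $il/8$. This proves (15).

Next let $a$ be a positive multiple of 8 and let $b\ge a$. Suppose that $\hat g,\hat h\ge0$, that $\hat g\ge\gamma a^{-d}$ on $[0,a]$, and that $\hat h\ge\delta$ on $[0,b]$. We claim that
$$\widehat{gh}\ge c\gamma\delta\quad\text{on }[0,\,b+a/8]. \tag{16}$$
In (14), keep only $a/4\le i\le a/2$. These $m_i$ sum to at least $ca^d$. If $l\le a/2$, every contributing $j$ is at most $b$. If $l>a/2$, use (15) and $l-i/2\le b$. This proves (16).

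Finally, put $r=\max(1,\lceil512H^2l^2/(kL^2)\rceil)$. If $k\ge C$ and $l\le ckL$, then $k'=\lfloor k/r\rfloor\ge64H^2$. Split $\rho^k$ into $r$ factors with exponents $k'$ or $k'+1$. Let $a$ be the largest multiple of 8 that is at most $\sqrt{k'}L/H$.

By (13), each factor has coefficients at least $ca^{-d}$ on $[0,a]$. Repeated use of (16) gives $\lambda_k\ge c^ra^{-d}$ on $[0,ra/8]$. Since
$$\frac{ra}8\ge\frac{\sqrt{kr}\,L}{16\sqrt2\,H}\ge l\qquad\text{and}\qquad a\le\sqrt kL,$$
this proves (6). ∎

### A.2 Proof of Corollary 4.1

For all three activations $\sigma''$ is even, so $a_j=0$ for odd $j\ge3$. Let $s$ be the Fourier transform of $\sigma''$. For even $j\ge2$, integration by parts and Parseval's identity give
$$|a_j|=\frac1{2\pi\sqrt{j!}}\left|\int s(\omega)\,\omega^{j-2}e^{-\omega^2/2}\,d\omega\right|.$$
For ReLU, $s=1$ and
$$a_j^2=\frac{\alpha_{j/2-1}}{2\pi j(j-1)}\asymp j^{-5/2}.$$

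SiLU and GELU are $u$ times a distribution function. If $s_0$ is the characteristic function of that distribution, then $s=s_0-\omega s_0'$. Hence
$$s_{\rm SiLU}(\omega)=\frac{(\pi\omega)^2\cosh\pi\omega}{\sinh^2\pi\omega},\qquad s_{\rm GELU}(\omega)=(1+\omega^2)e^{-\omega^2/2}.$$
Both lie between $ce^{-C|\omega|^\tau}$ and $Ce^{-c|\omega|^\tau}$, with $\tau=1$ for SiLU and $\tau=2$ for GELU.

At gain $\beta$, the ReLU coefficient is multiplied by $\mathbb E\,s(\chi/\beta)$, where $\chi^2$ is chi-squared with $j-1$ degrees of freedom. Jensen's inequality bounds this factor from below. The estimate $\Pr(\chi\le\sqrt j/2)\le Ce^{-cj}$ and $\beta\ge1$ bound it from above. For even $j\ge2$ we obtain
$$c\,j^{-5/2}e^{-C(\sqrt j/\beta)^\tau}\le a_j^2\le C\,j^{-5/2}e^{-c(\sqrt j/\beta)^\tau}.$$
Setting $\beta=\infty$ includes ReLU.

Put $\gamma=2\tau/(2+\tau)$. For every $j$,
$$\max\bigl(\kappa^2/j,\ (\sqrt j/\beta)^\tau\bigr)\ge(\kappa/\beta)^\gamma .$$
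Also $\sum_jj^{-v}e^{-\kappa^2/(2j)}\le C\kappa^{2-2v}$ for $v=5/2$ and $v=(5+d)/2$. These two facts give the upper bounds for $\Phi$ and $\Psi$.

For the lower bounds, put $j_0=\kappa^2\min(1,(\beta/\kappa)^\gamma)$. Then $\kappa\le j_0\le\kappa^2$. For $j\in[j_0,3j_0]$, both $\kappa^2/j$ and $(\sqrt j/\beta)^\tau$ are at most $C(1+(\kappa/\beta)^\gamma)$. Summing over the even $j$ in this range bounds both $\Phi$ and $\Psi$ below by $c\kappa^{-(d+3)}e^{-C(\kappa/\beta)^\gamma}$. Theorem 3.1 completes the proof. ∎

### A.3 Proof of Proposition 4.2

Suppose a random grid has expected squared error at most $\delta\|x\|^2$ for every $x$. Averaging over Gaussian $x$ gives $E_{\rm grid}(N)^2\le\delta$. The lower bound follows from Corollary 4.1.

**The grid.** Partition $S^2$ into $\lfloor N/4\rfloor$ cells of equal area and diameter at most $h\asymp N^{-1/2}$ (Leopardi, 2009). Thus $hL\asymp1/\kappa$ is small.

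Consider the probability measures on the closure of a cell that have the same mean in $\mathbb R^3$ as its normalized area measure. They form a compact convex set whose extreme points have at most four atoms. By Choquet's theorem, the normalized area measure is an average of such extreme points. Draw one independently in each cell and scale it by the cell's area.

The error $A_\mu(x)-A(x)$ is then a sum of independent centered vectors, one per cell. Each has norm at most $Ch^2$ times the uniform distance on its cell between $\sigma(F)Y$ and the affine functions of $p$. Here $F=F_x$. We bound the sum of their squared norms.

By homogeneity, continuity and Sard's theorem, we may assume that $\|x\|=1$ and that 0 is a regular value of $F$.

Enclose each cell in a cap $V$ of radius $h$, and put $M_r=\sup_{3V}|\nabla^rF|$. The enlarged caps have bounded overlap. The local Sobolev inequality and Bernstein's inequality $\|\nabla^rF\|_2\le CL^r$, used for $r\le4$, give
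$$\sum_{\rm cells}M_r^2\le Ch^{-2}L^{2r}\qquad(r\le2). \tag{17}$$
The norm $\|\nabla^rY(p)\|$ is independent of $p$ by symmetry, so it is at most $CL^{1+r}$.

**Caps without a zero.** Here $\sigma(F)Y$ is either $FY$ or 0. By Taylor's theorem, its distance from the affine functions is at most $Ch^2L(M_2+LM_1+L^2M_0)$. By (17), these cells contribute at most $C(hL)^6$.

**Caps with a zero.** Here $\|\sigma(F)Y\|\le ChLM_1$. These cells contribute at most $Ch^6L^2\sum M_1^2$, so it suffices to show that their $M_1^2$ sum to at most $CL^3/h$.

Those with $M_1\le12hM_2$ contribute at most $CL^4\le CL^3/h$ to this sum, by (17).

For each remaining cap, $|\nabla F|\ge M_1/2$ throughout $3V$. The zero curve cannot close inside $3V$, because it would enclose a critical point. It therefore has length at least $h$ there. Summing over these caps and applying the divergence theorem gives
$$h\sum M_1^2\le C\int_{F=0}|\nabla F|^2\,ds\le C\left|\int_{F>0}\operatorname{div}(|\nabla F|\,\nabla F)\,dp\right|\le C\|\nabla F\|_2\|\nabla^2F\|_2\le CL^3 .$$

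The total expected squared error is at most $C(hL)^5\le C\kappa^{-5}$. ∎

### A.4 Proof of Proposition 5.2

Square-free parts, discriminants and approximations to all roots of a rational univariate polynomial can be computed in polynomial bit complexity (Basu et al., 2006; Pan, 2002).

Let $S$ be the square-free part of $(y^2-1)P$, scaled to be monic in $y$. Let $Z\subset\mathbb C$ be the zero set of its discriminant with respect to $y$. It has $O(q^2)$ points. Let $\tilde Q$ be the antiderivative of $Q$ in $y$ that vanishes at $y=0$, and put
$$g(z)=\int_{-1}^1Q(y,z)\,\mathbf 1[P(y,z)>0]\,dy .$$
On $[-1,1]$ we have $|g|\le2^{O(q)}$.

On a real interval that avoids $Z$, the roots $y_k(z)$ of $S$ are distinct and the real roots keep their order. Hence
$$g(z)=\sum_k\epsilon_k\,\tilde Q(y_k(z),z)$$
with constant $\epsilon_k\in\{0,\pm1\}$.

Now take a disc of radius at most 4 that is centered in $[-1,1]$ and avoids $Z$. The roots extend holomorphically to it. Since $S$ is monic, Cauchy's root bound shows that they have modulus at most $2^{q^{O(1)}}$ there. Thus $g$ extends holomorphically to the disc with a bound of the same form.

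Bisect $[-1,1]$ repeatedly. Accept an interval $I$ only if its midpoint is farther than $2|I|$ from $Z$, and bisect it only if that distance is less than $3|I|$. Approximations to $Z$ suffice to make one of these choices. At each level only $O(q^2)$ intervals are bisected. Stop after $Cq$ levels and discard the remaining intervals. For large $C$, they contribute less than $2^{-q-1}$ to the integral.

On an accepted interval, Cauchy's estimates show that Gauss–Legendre quadrature with $r$ nodes has error at most $2^{q^{O(1)}}4^{-2r}$. So $r=q^{O(1)}$ nodes suffice. The same estimates bound $g'$, which lets us round the nodes and weights to $q^{O(1)}$ bits. At each rounded node, we evaluate $g$ by approximating the real roots of a univariate polynomial and determining its sign between them.

There are $q^{O(1)}$ nodes in total, and each costs $q^{O(1)}$ bit operations. ∎
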